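\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lsl}{\mathbb{L}_{\mathrm{sl}}}
\newcommand{\Lpf}{\mathbb{L}_{\mathrm{pf}}}

\begin{document}
\title{Private Sequential Coding by Sums of Quantiles:\\ A Short Proof and a Rounding Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user requests $K$ files of $F$ bits, one at a time, over a public link. The files are correlated with a finite-valued private attribute $X$ known to the encoder. The transmission must be independent of $X$, and the two ends share a uniform key with $|\cX|$ values. Zamani, Oechtering, G\"und\"uz and Skoglund stated two upper bounds on the average length, one through minimum entropies $m_i$ and one through recursively bounded alphabets. We give a short, self-contained argument built on one formula, a sum of conditional quantiles of the requested file. It proves the alphabet bound for prefix-free codes, with the recursion replaced by the constant $|\cX|(2^F-1)+1$. It proves the entropy bound as stated when time slots delimit the messages. For prefix-free codes we show that the entropy bound is false as stated, and we prove it with $m_i+1$ in place of $\lceil m_i\rceil$.
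\end{abstract}

\section{Introduction}
Suppose that a database of $F$-bit files $Y_1,\ldots,Y_N$ is jointly distributed with a private variable $X$ on a finite alphabet $\cX$. In slot $i=1,\ldots,K$ a user names a file $Y_{d_i}$, and an encoder that knows $X$ must deliver it without error before hearing the next demand. An adversary reads the link and must learn nothing about $X$. The encoder and the user share a key with only $|\cX|$ values, which is in general too short to encrypt the files.

This problem was posed by Zamani, Oechtering, G\"und\"uz and Skoglund. Their main result \cite[Theorem~1]{zogs} states that the optimal average length $\mathbb{L}$ satisfies
\begin{align}
\mathbb{L}&\le\sum_{i=1}^K\lceil m_i\rceil+\lceil\log|\cX|\rceil\label{old1}\\
&\le\sum_{i=1}^K\lceil\log|\cU_i|\rceil+\lceil\log|\cX|\rceil,\label{old2}
\end{align}
where the $m_i$ are minimum entropies recalled in Section~\ref{sec:main}, and
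\begin{equation}
|\cU_i|\le|\cX||\cU_1|\cdots|\cU_{i-1}|(2^F-1)+1.\label{old3}
\end{equation}

Perfect secrecy and the analysis of the one-time pad go back to \cite{shannon}. In \cite{sbp}, a single file is delivered privately by a two-part code. The first part is $X$ under a one-time pad. The second is a variable that is independent of $X$ and determines the file together with $X$. The Functional Representation Lemma (FRL) supplies such a variable. Its usual proof cuts the unit interval at the values of the conditional distribution functions and counts the cells \cite[Appendix~B]{ek}. In \cite{prf}, sequential quantile transforms and small-alphabet representations of a process are studied. Minimum-entropy representations are related to couplings in \cite{prf,kdvh}, and representations that are maximally informative about the represented variable are studied in \cite{cst}. The two-part code is carried over to caching in \cite{cache}, and further uses of FRL in privacy are reviewed in \cite{survey}.

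The only earlier argument for \eqref{old1}--\eqref{old3} that we know is the one in \cite{zogs}. It quotes FRL, derives an extension of it, and iterates the extension. Each new symbol is made independent of $X$ and of all earlier symbols. This causes the recursion \eqref{old3}, which lets \eqref{old2} grow exponentially in $K$.

We keep the pad and the multi-part format of \cite{sbp,zogs}, and replace FRL, its extension and the recursion by a single formula. For each possible value of $X$, compute from a common uniform variable what the file would have been, and \emph{send the sum}. The sum does not depend on which value is the true one, it is a small integer, and by monotonicity it determines its terms. Earlier symbols are already public, so they enter only as a parameter and do not enlarge the alphabet. There is no partition to construct or count, and no mutual information to compute.

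The ingredients are classical. For a fixed past, the level sets of our sum are the cells in the usual proof of FRL. That comonotone variables are functions of their sum is also well known \cite[Proposition~4.5]{denneberg}. Our contribution is to use this sum as the message, conditionally on the past.

One claim of \cite{zogs} needs a correction. The codes there are defined to be prefix-free, and for such codes \eqref{old1} is false (Theorem~\ref{th:counter}). Theorem~\ref{th:main} proves the whole chain \eqref{old1}--\eqref{old3} when the slots delimit the messages. For prefix-free codes it proves the bound \eqref{old2}, and it proves \eqref{old1} with $m_i+1$ in place of $\lceil m_i\rceil$.

\section{System Model and Problem Formulation}
The random variables (RVs) $X\in\cX=\{0,\ldots,|\cX|-1\}$ and $Y_1,\ldots,Y_N\in\{0,\ldots,2^F-1\}$ have an arbitrary known joint law $P_{XY}$. The key $W$ is uniform on $\{0,\ldots,T-1\}$ and independent of them. A demand vector $d=(d_1,\ldots,d_K)$ lists $K$ distinct files. Logarithms are binary, and $U^i=(U_1,\ldots,U_i)$, with $U^0$ constant.

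In slot $i$ the encoder forms a string $\cC_i\in\{0,1\}^*$ from $X$, $W$, $Y_{d_i}$, the demands $d^i$, the earlier strings and fresh private randomness. We write $\cC=(\cC_1,\ldots,\cC_K)$, and $|\cC|$ for its total number of bits. The code is \emph{lossless} if the user recovers $Y_{d_i}$ from $(W,d^i,\cC_1,\ldots,\cC_i)$ with probability one, for all $d$ and $i$. It is \emph{perfectly private} if $\cC$ is independent of $X$ for all $d$.

We distinguish two ways of marking where a message ends.
\begin{itemize}
\item In a \emph{slotted} code, each $\cC_i$ arrives as a separate, possibly empty, string. The adversary also sees the boundaries.
\item In a \emph{prefix-free} code, we further require that for each $d^i$ no possible value of $\cC_i$ is a prefix of another. For each $d$ the concatenated messages are then prefix-free, as required in \cite{zogs}.
\end{itemize}
Let $\Lsl(P_{XY},T)$ and $\Lpf(P_{XY},T)$ be the infima of those $\alpha$ for which a lossless, perfectly private code of the respective kind satisfies
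\begin{equation}
\mathbb{E}\bigl[\,|\cC|\bigm|W=w\bigr]\le\alpha\quad\text{for all $w$ and $d$.}\label{cost}
\end{equation}

\begin{remark}
Since \eqref{cost} covers all demands, the sums in \eqref{old1} and \eqref{old2} are understood to be maximized over $d$.
\end{remark}

\section{Main Results}\label{sec:main}
We start with a single slot, in which $S$ stands for the earlier symbols and $Y$ for the requested file. Let $U$ be the discrete output of a channel with input $(X,S,Y)$. We call $U$ \emph{admissible} for $(X,S,Y)$ if
\begin{equation}
I(S,U;X)=0\quad\text{and}\quad H(Y|X,S,U)=0.\label{adm}
\end{equation}

\begin{lemma}\label{lem:sum}
Let $X$ take values in a finite set $\cX$, let $S$ be a discrete RV independent of $X$, and let $Y\in\{0,\ldots,q-1\}$. Then there is an admissible $U$ with values in $\{0,\ldots,|\cX|(q-1)\}$.
\end{lemma}
\begin{proof}
For $0<v<1$ define the quantile
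\[
g_{x,s}(v)=\min\{y:\mathbb{P}(Y\le y\,|\,X=x,S=s)\ge v\},
\]
with $g_{x,s}=0$ if $(x,s)$ has probability zero. Let $V$ be uniform on $(0,1)$ and independent of $(X,S)$. Then $(X,S,g_{X,S}(V))$ has the same law as $(X,S,Y)$. Only this law matters, so we may assume $Y=g_{X,S}(V)$. Put
\begin{equation}
U=\sum_{x\in\cX}g_{x,S}(V),\label{sum}
\end{equation}
and take $P_{U|XSY}$ as the channel. Clearly $U$ lies in the stated range. The pair $(S,U)$ is a function of $(S,V)$, so it is independent of $X$. For fixed $S$ every term is nondecreasing in $V$, so two values of $V$ with the same sum give the same terms. Hence $(S,U)$ determines every term, and $Y$ is the term with index $X$.
\end{proof}

A sequence $U^K$ is \emph{admissible} if each $U_i$ is admissible for $(X,U^{i-1},Y_{d_i})$, through a channel chosen from $d^i$ alone. By \eqref{adm}, $U^i$ is independent of $X$, so Lemma~\ref{lem:sum} applies again in the next slot.

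Following \cite{zogs}, define $m_i$ and $U_i^*$ successively for each $d^i$. The number $m_i$ is the least entropy of a RV admissible for $(X,(U_1^*,\ldots,U_{i-1}^*),Y_{d_i})$, and $U_i^*$ is any minimizer. The minimizers are taken as given in \cite{zogs}. For completeness, Appendix~A checks that they exist.

\begin{theorem}\label{th:main}
Let $P_{XY}$ be arbitrary, with $\cX$ finite and files of $F$ bits. Put
\[
n=|\cX|(2^F-1)+1,\qquad b=\lceil\log|\cX|\rceil.
\]
For every choice of minimizers we have $m_i\le\log n$ for all $i$ and $d$, and
\begin{align}
\Lsl(P_{XY},|\cX|)&\le\max_d\sum_{i=1}^K m_i+b,\label{new1}\\
\Lpf(P_{XY},|\cX|)&\le\max_d\sum_{i=1}^K(m_i+1)+b,\label{new2}\\
\Lpf(P_{XY},|\cX|)&\le K\lceil\log n\rceil+b.\label{new3}
\end{align}
In particular, with $|\cU_i|=n$ for all $i$, the chain \eqref{old1}--\eqref{old3} holds for $\Lsl$, and the right side of \eqref{old2} also bounds $\Lpf$.
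\end{theorem}
\begin{proof}
Lemma~\ref{lem:sum} with $S=(U_1^*,\ldots,U_{i-1}^*)$ gives $m_i\le\log n$.

Generate any admissible sequence $U^K$ without using the key. Begin slot~1 with $\tilde X=X+W\bmod|\cX|$, written in $b$ bits. In slot $i$ send $\phi_i(U_i)$, where $\phi_i$ is an injective map to binary strings chosen from $d^i$. The encoder can do this sequentially, since its earlier strings give it $U^{i-1}$. The user obtains $X$ from $(\tilde X,W)$, and then $Y_{d_i}$ from $(X,U^i)$. Given $(X,U^K)$ the RV $\tilde X$ is uniform, and $U^K$ is independent of $X$. Thus $(\tilde X,U^K)$, and with it $\cC$, is independent of $X$. For every key value the mean length is $b+\sum_i\mathbb{E}|\phi_i(U_i)|$.

For \eqref{new3}, take each $U_i$ from Lemma~\ref{lem:sum} and write it in $\lceil\log n\rceil$ bits. For the other two bounds take $U_i=U_i^*$, and list its probabilities as $p_1\ge p_2\ge\cdots$. Shannon's prefix-free code \cite[Chapter~5]{ct} has lengths $\lceil\log(1/p_j)\rceil$, which gives \eqref{new2}. For \eqref{new1}, encode the $j$-th value by the binary expansion of $j$ without its leading 1. As in \cite{wyner}, $jp_j\le1$ shows that this takes $\lfloor\log j\rfloor\le\log(1/p_j)$ bits.
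\end{proof}

\begin{remark}
One may prefer to read $\cU_i$ in \eqref{old2} as the support of $U_i^*$. The last sentence of the theorem holds for these alphabets too. Indeed $m_i\le\log|\cU_i|$, the RV $U_i^*$ can be written in $\lceil\log|\cU_i|\rceil$ bits, and Appendix~A shows that $|\cU_i|\le n$, which implies \eqref{old3}.
\end{remark}

We turn to a lower bound, which shows that \eqref{old1} cannot be kept for prefix-free codes. It has $K=1$, where prefix-freeness in each slot and of the whole message are the same condition.

\begin{theorem}\label{th:counter}
There is a law $P_{XY}$ with $N=K=1$, $F=3$ and $|\cX|=2$ for which
\[
\lceil m_1\rceil+\lceil\log|\cX|\rceil\le2<2.07\le\Lpf(P_{XY},2).
\]
\end{theorem}
\begin{proof}
Let $X$ be a fair bit. Let $Z\in\{0,1,2,3\}$ be independent of $X$ with law $(0.82,0.06,0.06,0.06)$, and set $Y_1=4X+Z$. Since $Z$ is admissible, $m_1\le H(Z)<0.97$.

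Consider a lossless, perfectly private, prefix-free code with $T=2$. By privacy, a string $c$ of positive probability occurs with both values of $X$. The file determines $X$, so one key decodes $c$ to a file with $X=0$ and the other to a file with $X=1$. On the event $X=0$, the string therefore determines $W$, and hence also $Z$.

For each pair $(w,z)$ keep a shortest string that has positive probability given $(X,W,Z)=(0,w,z)$. These eight strings are distinct and form a prefix-free code for $(W,Z)$. Given $X=0$, this pair has two masses $0.41$ and six masses $0.03$. Its Huffman code minimizes the mean length among prefix-free codes \cite[Chapter~5]{ct}, and has lengths $1,2,4,4,5,5,5,5$ and mean $2.07$. Using privacy once more,
\[
\mathbb{E}|\cC|=\mathbb{E}\bigl[\,|\cC|\bigm|X=0\bigr]\ge2.07.
\]
Averaging \eqref{cost} over $w$ gives $\alpha\ge2.07$.
\end{proof}

The constant $1$ in \eqref{new2} cannot be lowered either. If $N=K=1$, $|\cX|=1$ and $Y_1$ is a nonconstant bit, then a prefix-free code needs one bit, while $m_1=H(Y_1)$ can be arbitrarily small.

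The sum \eqref{sum} is especially simple for the source in \cite[Example~1]{zogs}.

\begin{example}
Let $X$ be a nonconstant bit. Let all files be zero when $X=0$, and independent and uniform when $X=1$. The term $x=0$ in \eqref{sum} vanishes, so $U_i$ fits in $F$ bits. It is the requested file if $X=1$ and a decoy if $X=0$. Conversely, every lossless, perfectly private, prefix-free code has
\[
\mathbb{E}|\cC|\ge H(\cC)=H(\cC|X=1)\ge H(\cC|W,X=1)\ge KF.
\]
Hence $KF\le\Lpf(P_{XY},2)\le KF+1$. The limit of $\Lpf/F$ as $F\to\infty$, which is placed between $K$ and $K(K+1)/2$ in \cite{zogs}, equals $K$.
\end{example}

\subsection{Application: Sequential delivery to users with caches}
Suppose that $K$ users share a key with $|\cX|$ values with the encoder, and that each has a cache of $MF$ bits hidden from the adversary. Assume that $p=KM/N\in\{1,\ldots,K\}$ and that $B=F/\binom Kp$ is an integer. In the scheme of \cite{mn}, the server produces $Q=\binom K{p+1}$ blocks of $B$ bits, and each user recovers its file from these blocks and its cache. In \cite{zogs}, an encoder that knows $X$ receives the blocks one at a time and can reread its earlier transmissions from a sufficiently large public cache.

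The proof of \eqref{new3} applies with the $i$-th block in place of $Y_{d_i}$. It gives a lossless, perfectly private code of fixed length
\[
Q\bigl\lceil\log\bigl(|\cX|(2^B-1)+1\bigr)\bigr\rceil+\lceil\log|\cX|\rceil.
\]
The public cache holds only transmitted strings, so it reveals nothing further. This yields \cite[Theorem~3]{zogs}, again without a recursion.

\section*{Appendix A}
\subsection*{Existence and support of the minimizers}
The next lemma, applied successively for $i=1,\ldots,K$, justifies the definition of $U_i^*$ and Remark~2. The proof of Theorem~\ref{th:main} makes no other use of it. The passage to tables is the standard reduction to couplings \cite{kdvh,cst}, and the perturbation is the usual one for a concave minimization.

\begin{lemma}
Under the assumptions of Lemma~\ref{lem:sum}, let $S$ be finite-valued. Then $H(U)$ attains its minimum over admissible $U$, and every minimizer takes at most $n=|\cX|(q-1)+1$ values with positive probability.
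\end{lemma}
\begin{proof}
Discard the values of $X$ and $S$ that have probability zero. For admissible $U$, write $Y=f(X,S,U)$. Replacing $U$ by the table $f(\cdot,\cdot,U)$ preserves \eqref{adm} and does not increase the entropy. It therefore suffices to minimize over channels into the finite set of all tables. Those satisfying \eqref{adm} form a compact set, which is nonempty by Lemma~\ref{lem:sum}. Entropy is continuous on this set, so the minimum is attained.

Now let $U$ be any minimizer, with $Y=f(X,S,U)$, and put $r_s=P_{U|S=s}$. For each $s$, the vector $r_s$ has total mass one and satisfies
\[
\sum_{u:f(x,s,u)=y}r_s(u)=P_{Y|XS}(y|x,s)
\]
for all $x$ and $1\le y<q$. These are at most $n$ linear equations in total. Conversely, any family of nonnegative solutions defines an admissible RV with the same $f$.

Suppose that $A$ is a set of $n+1$ values of $U$ of positive probability. Let $u_0$ be a least likely element of $A$, and choose $s$ with $r_s(u_0)>0$.

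If $r_s(u_1)=0$ for some $u_1\in A$, rename $u_0$ as $u_1$ on the event $S=s$. The old and new pairs $(S,U)$ determine each other, so \eqref{adm} still holds. Positive mass has moved from $u_0$ to a value at least as likely, so the entropy strictly decreases.

Otherwise $r_s>0$ on $A$. The homogeneous equations have a nonzero solution $h$ supported on $A$. For small $\varepsilon>0$, replacing $r_s$ by $r_s\pm\varepsilon h$ gives two admissible RVs with laws $P_U\pm\varepsilon P_S(s)h$. By strict concavity, one of them has smaller entropy than $U$.

Both cases contradict minimality.
\end{proof}

\end{document}
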